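# Optimal Noisy Boolean Formulae: Depth and Size near the Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of reliable computation is studied for formulae whose gates have odd fan-in $k\ge3$ and fail independently with probability $\epsilon$. Let $\lambda$ be the slope at the origin of the mean-field map of the noisy majority gate, so that $\lambda=1$ at the noise threshold $\epsilon^*$. For every $\epsilon$ in an interval just below $\epsilon^*$, the majority, AND and OR of $n$ bits are shown to have optimal depth $\log_\lambda n+O(1)$ and optimal size $\Theta(n^{\ln k/\ln\lambda})$, among formulae of any shape built from any $k$-input gates. A random growth process attains both. In the same interval, almost all Boolean functions have optimal depth of order $n/(\epsilon^*-\epsilon)$. For layered formulae, and for formulae of any shape over 3-input majority and 2-input gates, this depth is $n/(2\log_2\lambda)$ up to a relative error that vanishes at the threshold. The last constant does require a restriction, since unrestricted formulae do better for $k=11$.

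## I. Introduction

A device made of unreliable components can be made reliable by redundancy, provided that the noise is not too strong. Two questions have accompanied this observation since von Neumann [1]: how much noise can be tolerated, and how much time and hardware does it cost to tolerate it? For formulae of odd fan-in the first question has an exact answer. This paper concerns the second.

We use the following definitions. (i) A *formula* is a rooted tree whose internal nodes are gates, each an arbitrary function $\{-1,1\}^k\to\{-1,1\}$, and whose leaves carry constants $\pm1$ or literals $\pm x_i$. Gates with fewer inputs are padded with constant leaves. Throughout, $k\ge3$ is odd. (ii) The *size* is the number of leaves, which is one more than $k-1$ times the number of gates. The *depth* is the largest number of gates on a path. A formula is *layered* if literals occur only on its deepest level. (iii) Each gate inverts its output independently with probability $\epsilon$, and leaves are noiseless. The *magnetization* $m_v(x)$ is the expected output of node $v$ on input $x\in\{-1,1\}^n$. (iv) A formula *computes $f$ with bias $\gamma$* if $f(x)m_{\rm root}(x)\ge\gamma$ for all $x$, that is, with error probability at most $(1-\gamma)/2$. We write

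$$
\theta=1-2\epsilon,\qquad B=\frac{k}{2^{k-1}}\binom{k-1}{(k-1)/2},\qquad \lambda=\theta B,\qquad \epsilon^*=\frac12-\frac1{2B}.
$$

Hajek and Weller [2], for $k=3$, and Evans and Schulman [3], for all odd $k$, proved that all functions can be computed with a fixed positive bias exactly when $\epsilon<\epsilon^*$. The threshold for two-input gates was found in [4,5]. Below the threshold, noise increases depth by at most a constant factor (see [9] for a general statement).

Much less is known about the size of this factor. Pippenger [6] proved that a slowdown is unavoidable, and Feder [7] extended the result to circuits. Evans and Schulman [8] strengthened these bounds: a function that depends on $n$ inputs needs depth $\ln n/\ln(k\theta^2)-O(1)$. This bound does not detect the threshold. For $k=3$ it stays below $3.5\ln n$ all the way to $\epsilon^*=1/6$, where computation becomes impossible.

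Mozeika, Saad and Raymond [10] studied random layered formulae with the methods of statistical physics (see also [11]). They identified $\epsilon^*$ with the phase transition of a mean-field equation, used that equation to count the layers needed to compute majority, and found that convergence slows down critically at the transition. Their analysis describes one ensemble, and leaves open whether a carefully designed formula could be much faster.

Our aim is to show that the mean-field time scale is a limit on all formulae. For $\epsilon$ in an interval $(\epsilon_1(k),\epsilon^*)$, Theorem 1 shows that a function of block sensitivity $b$ needs size $\Omega(b^{\ln k/\ln\lambda})$ and depth $\log_\lambda b-O(1)$. Both bounds are tight for majority, AND and OR. Theorem 2 shows that, in the same interval, the depth of a typical function is of order $n/(\epsilon^*-\epsilon)$. It also gives the leading constant as $\epsilon\to\epsilon^*$, for layered formulae and for formulae over 3-input majority and 2-input gates.

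The closest precedent for Theorem 1 is Boppana's proof [13] that Valiant's amplification [12] is optimal among noiseless read-once amplifiers, and its version for majority gates [14]. Those results limit one method of construction, whereas ours apply to every noisy formula computing the function. We borrow the idea of a weighted contraction at each gate from Unger [5], and that of bounding Gaussian averages layer by layer from Bartlett and Mendelson [18].

Section II obtains upper bounds from the growth process. Section III sets up the description of an arbitrary formula, and Section IV states the estimates on which the lower bounds rest. The theorems are proved in Section V and discussed in Section VI. Three technical proofs are deferred to Appendices A–C.

## II. Random Boolean Formulae

In the growth process of [12,15,16], one takes a complete tree of $k$-input majority gates (MAJ-$k$) and attaches independent, identically distributed random formulae to its leaves. The magnetization of a gate is multilinear in those of its children. At a fixed input, the mean magnetization therefore obeys the equation of [10] exactly:

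$$
m(\ell+1)=F(m(\ell)),\qquad F(m)=\lambda\int_0^m(1-t^2)^{(k-1)/2}\,dt. \tag{1}
$$

For $\lambda>1$ the increasing odd map $F$ has one positive fixed point $m_\infty$, which attracts $(0,1]$. Small iterates grow geometrically and $F(m)=\lambda m(1-O(m^2))$, so the correction factors accumulated near the origin have a product bounded away from zero. Hence, for fixed $m'<m_\infty$ and all $0<m\le1$,

$$
F^d(m)\ge m'\qquad\text{whenever}\qquad d\ge\log_\lambda(1/m)+O(1). \tag{2}
$$

From now on $0<\epsilon<\epsilon^*$ and $0<\gamma<m_\infty$ are fixed. Let $D(f)$ and $L(f)$ be the least depth and the least size of a formula computing $f$ with bias $\gamma$. Let $D_{\rm lay}(f)$ be the least depth of a layered one. Put

$$
a=\lambda-1=2B(\epsilon^*-\epsilon).
$$

*Near threshold* means $0<a<a_0(k)$ for a sufficiently small constant $a_0(k)$. The positive constants $c,C$, and those in Taylor expansions, depend only on $k$. The constants $C_\epsilon$, and those in all other asymptotic notation, may also depend on $\epsilon$ and $\gamma$.

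**Proposition 1.** *Let $f=\operatorname{sgn}(w_0+\sum_iw_ix_i)$, where the weights are integers and the sum never vanishes, and let $W=\sum_{i\ge0}|w_i|$. Near threshold, $D_{\rm lay}(f)\le\log_\lambda W+O(1)$.*

*Proof.* Put $x_0=1$ and label each leaf $\operatorname{sgn}(w_i)x_i$ with probability $|w_i|/W$. Then $f(x)m(0)\ge1/W$. By (2), at depth $d\ge\log_\lambda W+O(1)$ the mean of $f(x)m_{\rm root}(x)$ is at least $(\gamma+m_\infty)/2$.

At height $\ell$ all magnetizations are bounded in absolute value by $F^\ell(1)$, which is below $2m_\infty$ after $O(1)$ layers. As $a\to0$ we have $m_\infty\to0$, so the partial derivatives of the gates above these layers tend to $1/k$. Near threshold their squares are at most $1/(2k)$. The squared maximal effects of the $k^d$ labels on the root therefore sum to $O(2^{-d})$.

By the bounded differences inequality [20], the bias at $x$ is below $\gamma$ with probability $\exp(-\Omega(2^d))$. Since $\lambda\le2$, increasing $d$ by a constant makes this less than $2^{-W}$. At most $W$ variables occur, so some labelling works for all inputs. ∎

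The next construction starts the process from a distribution given by the Fourier expansion of $f$, a sampling idea of Bruck and Smolensky [17].

**Proposition 2.** *For every $\epsilon<\epsilon^*$ and every $f$, $D_{\rm lay}(f)\le n/(2\log_2\lambda)+O(\log n)$. Only MAJ-$k$ and two-input gates are needed.*

*Proof.* To compute a signed parity $\pm\chi_A=\pm\prod_{i\in A}x_i$, use a balanced tree of two-input products, padded with constants to $2^{\lceil\log_2n\rceil}$ leaves. After each product level insert $t$ levels of majorities of copies, where $F^t(\theta\gamma^2)\ge\gamma$. The result is layered and has depth $O(\log n)$. Its magnetization is exactly $\pm m_0\chi_A(x)$, with $m_0\ge\gamma$ independent of $A$ and $x$.

Write $f=\sum_A\hat f(A)\chi_A$ and $W=\sum_A|\hat f(A)|\le2^{n/2}$. Start the growth process by choosing the formula for $\operatorname{sgn}(\hat f(A))\chi_A$ with probability $|\hat f(A)|/W$. Then $m(0)=m_0f(x)/W$.

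For any fixed $\eta>0$, after $\log_\lambda W+O(1)$ layers the variable $U=f(x)m_{\rm root}(x)$ has mean at least $m_\infty-\eta$ and never exceeds $m_\infty+\eta$. Call the formula *bad* at $x$ if $U<\gamma$. By Markov's inequality this has probability $P\le2\eta/(m_\infty-\gamma)$.

Choose $T$ with $F^T(\gamma)-2\theta^T\ge\gamma$. A majority tree of depth $T$ with at most one bad input is not bad, since a single input changes its magnetization by at most $2\theta^T$. Thus $T$ further layers replace $P$ by at most $k^{2T}P^2$. Choose $\eta$ so that initially $P\le k^{-2T}/2$. After $O(\log n)$ repetitions $P<2^{-n}$, and a union bound over $x$ finishes the proof. ∎

## III. Model

For the lower bounds we consider an arbitrary formula near threshold. We describe each gate $v$ by its *effective field* $h_v=\operatorname{artanh}m_v$. Since $|m_v|\le\theta$, the fields entering a gate lie in the cube

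$$
Q=\{h\in\mathbb R^k:\ |\tanh h_j|\le\theta\ \text{for all }j\}\subset[-1,1]^k .
$$

Fix the input $x$ and substitute the values of the leaf children of $v$ into its gate. We regard the result $\alpha$ as a function of $k$ inputs that ignores those positions, and assign them the field $0$. With $\alpha$ extended multilinearly,

$$
h_v=H(h)=\operatorname{artanh}\big[\theta\,\alpha(\tanh h_1,\dots,\tanh h_k)\big]. \tag{3}
$$

Call $v$ *pure* if $\alpha$ is the majority of all $k$ inputs up to their signs. All children of a pure gate are gates, so purity does not depend on $x$. Working down from the root, we move these signs into the children's gates. This changes neither the shape nor the output distribution, and makes every pure gate MAJ-$k$.

Let $|\cdot|$ be the Euclidean norm, $\mathbf 1=(1,\dots,1)$, $\bar h=\frac1k\sum_jh_j$ and $e(h)=h-\bar h\mathbf 1$. For a pure gate, $H$ is smooth, odd and symmetric, and on $Q$

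$$
H=\lambda\bar h+O(|h|^3),\qquad c\le\partial_jH=\frac\lambda k+O(|h|^2),\qquad\|\nabla^2H\|\le C|h|. \tag{4}
$$

For all other gates the first two derivatives are bounded by $C$. We measure the distance of a gate from an unbiased majority by

$$
\Delta(h)=\begin{cases}|h|&\text{if the gate is pure,}\\ 1&\text{otherwise.}\end{cases}
$$

## IV. Method

The basic estimate says that a majority gate at zero field is the best amplifier, and that every departure from it carries a loss.

**Lemma 1.** *There is $q=q(k)\in(1,2]$ such that, near threshold, every gate satisfies on $Q$*

$$
\|\nabla H\|_1\le k^{1-1/q}\|\nabla H\|_q\le\lambda-c\Delta^2. \tag{5}
$$

*If $k=3$, then also $\sqrt3\,|\nabla H|\le\lambda-c\Delta^2$ for pure gates, and $\sqrt2\,|\nabla H|\le\lambda-c$ whenever $\alpha$ depends on at most two inputs.*

The proof is in Appendix A. A first consequence is that the top few levels of a formula nearly determine its field.

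**Lemma 2.** *Near threshold there are $\mu=C\sqrt a$ and $T_0=T_0(k,\epsilon)$ with the following property. Keep all gates and leaf values down to $T_0$ levels below a gate $v$, and change the fields of the gates on that level arbitrarily within their range. Then $h_v$ changes by at most $\mu$.*

*Proof.* Let $h,h+z\in Q$ and $t=\|z\|_\infty\le2$. Since $\int_0^1(h_j+yz_j)^2dy\ge z_j^2/12$, integrating (5) gives $|H(h+z)-H(h)|\le t(\lambda-c't^2)$. For small $c'=c'(k)$ the right side is increasing on $[0,2]$. Its iterates from $t=2$ converge to $\sqrt{a/c'}$, and we take $\mu=2\sqrt{a/c'}$. ∎

To compare one input with many neighbouring inputs, we need coefficients that depend only on the unperturbed fields. A convex cost absorbs the nonlinear corrections without any loss in the exponent.

**Lemma 3.** *Let $s=\log_k\lambda$ and $p=1/(1-s)$. Near threshold there are $K=K(k)>0$ and $\xi=\xi(k,\epsilon)>0$ such that the following holds with $\Psi(t)=t+Kt^3$. For every gate and every $h\in Q$ there are $\sigma_1,\dots,\sigma_k\ge0$ with $\|\sigma\|_p=1$ and $\sum_j\sigma_j\ge1+\xi$ such that*

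$$
\Psi\big(|H(h+z)-H(h)|\big)\le\sum_j\sigma_j\Psi(|z_j|)\qquad\text{whenever }h+z\in Q,\ \|z\|_\infty\le\mu. \tag{6}
$$

This is proved in Appendix B.

Sensitivity never exceeds $n$, so typical functions require a different measure. Let $X=\{-1,1\}^n$ and let $g_x$, $x\in X$, be independent standard Gaussians. For a function $\varphi:X\to\mathbb R$ ranging over a finite family, and a weight $w:X\to\mathbb R$, define the *Gaussian width*

$$
\mathcal G(\varphi;w)=\mathbb E\max_\varphi\sum_xg_xw(x)\varphi(x).
$$

It is subadditive in $\varphi$ and unchanged by adding a fixed function. We use two standard facts [20].

* **Comparison (Sudakov–Fernique).** If every increment of one centred Gaussian process has variance at most that of the corresponding increment of another, then its expected maximum is no larger.
* **Unions.** If the family is split into $M$ parts and $\|w\varphi\|_2\le r$ throughout, then its width exceeds the largest width of a part by at most $r\sqrt{2\ln M}$. This follows from Gaussian concentration.

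The last estimate controls the error made in replacing the inputs of a majority gate by their average.

**Lemma 4.** *Let $\varphi:X\to[-1,1]^k$ range over a finite family with $\mathcal G(\varphi_j;w')\le\Gamma\|w'\|_2$ for all $j$ and all weights $w'$. Let $\rho$ be a smooth function on $[-1,1]^k$ with $|\rho(y)|+|\nabla\rho(y)|\le|e(y)|$ and $\|\nabla^2\rho\|\le1$. Suppose that $0<\eta\le1$ and $\big\|w\,|e(\varphi)|\big\|_2\le\eta\|w\|_2$ throughout the family. Then*

$$
\mathcal G(\rho\circ\varphi;w)\le C\,\Gamma\,\eta^{1/3}\|w\|_2 .
$$

The proof is in Appendix C.

## V. Results

### A. Sensitivity and threshold functions

The *block sensitivity* $\mathrm{bs}(f)$ is the largest $b$ for which there are an input $x$ and disjoint sets $J_1,\dots,J_b$ of variables such that flipping any one $J_i$ changes $f(x)$.

**Theorem 1.** *For every odd $k\ge3$ there is $\epsilon_1(k)<\epsilon^*$ such that the following holds for $\epsilon_1<\epsilon<\epsilon^*$ and $0<\gamma<m_\infty$. Every nonconstant $f$ satisfies*

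$$
L(f)=\Omega\big(\mathrm{bs}(f)^{\ln k/\ln\lambda}\big),\qquad D(f)\ge\log_\lambda\mathrm{bs}(f)-O(1).
$$

*If $f$ tests whether at least $r$ of $n$ inputs equal $1$, where $1\le r\le n$, then*

$$
L(f)=\Theta\big(n^{\ln k/\ln\lambda}\big),\qquad D(f)=\log_\lambda n+O(1).
$$

*Proof.* Take a formula for $f$, which we may assume is not a single leaf. Fix $x$ and blocks $J_1,\dots,J_b$ attaining $\mathrm{bs}(f)$, and let $x^i$ be $x$ with $J_i$ flipped. For a gate $v$ put

$$
S_v=\sum_{i=1}^b\Psi\big(|h_v(x^i)-h_v(x)|\big),
$$

and put $S_v=0$ for a leaf.

At most $k^{T_0+1}$ blocks contain a variable that is read within $T_0+1$ levels below $v$. Together they contribute at most $C_\epsilon=k^{T_0+1}\Psi(2)$ to $S_v$. Any other block leaves the function $\alpha$ at $v$ unchanged and, by Lemma 2, moves each incoming field by at most $\mu$. Lemma 3, applied at the fields belonging to $x$, gives

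$$
S_v\le\sum_{j=1}^k\sigma_jS_{vj}+C_\epsilon,
$$

where $vj$ is the $j$th child of $v$.

Let $L_v$ be the number of leaves under $v$ and $A=C_\epsilon/\xi$. We claim that $S_v\le A(L_v^s-1)$. This holds at leaves. Since $1/p+s=1$, Hölder's inequality gives the inductive step:

$$
S_v\le A\sum_j\sigma_jL_{vj}^s-A(1+\xi)+C_\epsilon\le A\|\sigma\|_pL_v^s-A .
$$

At the root every block changes the field by at least $2\gamma$. Thus $2\gamma b\le AL_{\rm root}^s$, which is the size bound. The depth bound follows because depth $d$ allows at most $k^d$ leaves.

The threshold function has block sensitivity at least $\max(r,n-r+1)\ge n/2$. It equals $\operatorname{sgn}(\sum_ix_i+n-2r+1)$, so Proposition 1 with $W\le2n$ gives both matching upper bounds. ∎

For $k=3$, the optimal depth of majority is therefore about $2\ln n/(1-6\epsilon)$ close to the threshold.

### B. Typical functions

"Almost all $f$" means a fraction of the $2^{2^n}$ Boolean functions that tends to $1$ as $n\to\infty$, with $k$, $\epsilon$ and $\gamma$ fixed.

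**Theorem 2.** *Let $k\ge3$ be odd, $0<\epsilon<\epsilon^*$ and $0<\gamma<m_\infty$. Every $f$ satisfies*

$$
D(f)\le D_{\rm lay}(f)\le\frac{n}{2\log_2\lambda}+O(\log n),
$$

*and almost all $f$ satisfy the following.*

*(a) At every such noise level, $D(f)\ge(n-\log_2\log_2n)/\log_2(k\theta^2)-O(1)$. Here $1<k\theta^2<\frac\pi2\lambda^2$.*

*(b) Near threshold, $D(f)\ge c\,n/(\epsilon^*-\epsilon)$.*

*(c) Near threshold,*

$$
D_{\rm lay}(f)\ge\big(1-Ca^{1/12}\big)\frac{n}{2\log_2\lambda}.
$$

*For $k=3$ this bound also holds for formulae of any shape in which each gate either is a majority up to signs or has at most two children that are gates.*

The upper bound is Proposition 2, whose construction belongs to both classes in (c). We prove the three lower bounds in turn.

#### 1. All noise levels

We build a random estimator $Y_v(x)$ of $m_v(x)$ that inspects only a small part of the formula. At a leaf, $Y_v$ is its value. At a gate with function $\alpha$, set $Y_v=\alpha(Y_{v1},\dots,Y_{vk})/\theta$ with probability $\theta^2$. Otherwise set $Y_v=0$ and do not visit the children. The coins are independent and are the same for all $x$.

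Multilinearity gives $\mathbb EY_v=m_v$. Moreover $\mathbb EY_v^2\le1$, by induction. Indeed, if $\operatorname{Var}Y_{vj}\le1-m_{vj}^2$, then expanding $\alpha$ about the means gives

$$
\mathbb EY_v^2=\sum_{J\subseteq[k]}(\partial_J\alpha)^2\prod_{j\in J}\operatorname{Var}Y_{vj}\le\sum_{J\subseteq[k]}(\partial_J\alpha)^2\prod_{j\in J}(1-m_{vj}^2)=1 .
$$

The last sum is the second moment of $\alpha$ on independent $\pm1$ inputs with these means.

We have $2k/\pi<B^2\le k$, by (A2) below and because $B$ is the mean absolute value of a sum of $k$ fair signs. This gives the stated range of $k\theta^2$. At depth $d$, the expected number of visited nodes is $O((k\theta^2)^d)$.

Average $\lceil16/\gamma^2\rceil$ independent copies of $Y_{\rm root}$. By Chebyshev's inequality, the sign of the average differs from $f$ on an expected fraction at most $1/16$ of the inputs. By Markov's inequality, some outcome of the coins errs on at most $1/4$ of the inputs and visits $O((k\theta^2)^d)$ nodes. This approximation is described by $O((k\theta^2)^d\log n)$ bits.

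A fixed function approximates only a fraction $\exp(-2^n/8)$ of all functions this well. Hence almost all $f$ require $(k\theta^2)^d\log n=\Omega(2^n)$, which proves (a).

#### 2. Critical exponent

Fix $q\in(1,2]$, and consider either all formulae or one of the two classes in (c). Each class is closed under taking subformulae and under the sign normalization of Section III. Let

$$
\Gamma_d=\sup_{\|w\|_q=1}\mathcal G(h_{\rm root};w),
$$

where the width is taken over the formulae of the class with depth between $1$ and $d$. Set $\Gamma_d=0$ for $d\le0$.

The function $f(x)=\operatorname{sgn}g_x$ is uniformly random. If one of these formulae computes it, then $\max\sum_xg_xh_{\rm root}(x)\ge\gamma\sum_x|g_x|$, and the last sum exceeds $2^{n-1}$ with probability tending to $1$. The maximum is always nonnegative, because the root gate can be negated, and its mean is at most $\Gamma_d2^{n/q}$. By Markov's inequality,

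$$
\Gamma_d=o\big(2^{n(1-1/q)}\big)\quad\Longrightarrow\quad\text{almost all }f\text{ need depth greater than }d. \tag{7}
$$

To bound $\Gamma_d$, fix an integer $T=T(k,\epsilon)\ge1$. Group the formulae into *cells* according to their gates and leaf labels down to depth $T+T_0$. The logarithm of the number of cells is at most $C_\epsilon\ln n$, so restricting to one cell costs at most $C_\epsilon\sqrt{\ln n}$ in width.

Within a cell, define reference fields $b_v(x)$ by giving the field $0$ to every gate at depth $T+T_0$. Lemma 2 gives $|h_v-b_v|\le\mu$ for all gates at depth $|v|\le T$.

Consider a gate with $|v|<T$ and an input $x$. Let $b$ be the vector of reference fields of its children, and put $\Delta=\Delta(b)$ and $\tau=\mu(\Delta+\mu)$. At points of $Q$ within sup-distance $\mu$ of $b$ we have $|\nabla H-\nabla H(b)|\le C\tau$, using (4) for pure gates. If two formulae of the cell have incoming fields $h$ and $h+z$, it follows that

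$$
\big(H(h+z)-H(h)\big)^2\le(1+\tau)\big(\nabla H(b)\cdot z\big)^2+C\tau|z|^2 .
$$

By comparison, $\mathcal G(h_v;w)$ is at most the expected maximum of

$$
\sum_j\sum_xw(x)\Big[\sqrt{1+\tau}\,\partial_jH(b)\,g_x+\sqrt{C\tau}\,g_{xj}\Big]h_{vj}(x).
$$

Here the $g_{xj}$ are further independent standard Gaussians, and $j$ runs over the children that are gates, as it does in the rest of this proof. Maximizing separately for each $j$ gives

$$
\mathcal G(h_v;w)\le\sum_j\mathcal G(h_{vj};w\,\omega_j),\qquad\omega_j(x)=\big[(1+\tau)(\partial_jH(b))^2+C\tau\big]^{1/2}. \tag{8}
$$

These multipliers are the same for all formulae of the cell. They satisfy

$$
0\le\omega_j-|\partial_jH(b)|\le\begin{cases}C\mu(\Delta+\mu)&\text{for pure gates,}\\ C\sqrt\mu&\text{otherwise.}\end{cases} \tag{9}
$$

Now take all formulae, $T=1$, and the exponent $q$ of Lemma 1. For pure gates, (5) and (9) give

$$
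k^{1-1/q}\|\omega(x)\|_q\le\lambda-c\Delta^2+C\mu(\Delta+\mu)\le1+Ca .
$$

For other gates the left side is at most $\lambda-c+C\sqrt\mu\le1$. By Hölder's inequality, $\sum_j\|w\omega_j\|_q\le(1+Ca)\|w\|_q$. Thus $\Gamma_d\le(1+Ca)\Gamma_{d-1}+C_\epsilon\sqrt{\ln n}$, and so $\Gamma_d\le C_\epsilon e^{Cad}\sqrt{\ln n}$. Together with (7) this proves (b).

#### 3. Critical amplitude

For (c) we must replace the growth factor $1+Ca$ by $\lambda^{1+o(1)}$. Take one of the two classes in (c), with $q=2$, $T=\lceil1/a\rceil$ and $\|w\|_2=1$. Then $2\le\lambda^T\le C$ and $c\le T\mu^2\le C$. Fix a cell.

*Splitting the gates.* Call a pair $(v,x)$ *critical* if $\Delta\le\Lambda\mu$, where $\Lambda=\Lambda(k)$ is a large constant. Near threshold this forces $v$ to be pure, and its incoming fields satisfy $|h|\le\mu':=(\Lambda+\sqrt k)\mu$. At a critical pair write

$$
H(h)=H(\bar h\mathbf 1)+\rho(h).
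$$

By (5) the first term is a $\lambda$-Lipschitz function of $\bar h$. Let $\rho_v(x)=\rho(h)$ and $e_v(x)=|e(h)|$ at critical pairs, and let both vanish elsewhere. Redefine $\omega_j=\lambda/k$ at critical pairs. The comparison leading to (8), applied to $h_v-\rho_v$, gives

$$
\mathcal G(h_v;w_v)\le\mathcal G(\rho_v;w_v)+\sum_j\mathcal G(h_{vj};w_{vj}),\qquad w_{\rm root}=w,\quad w_{vj}=w_v\omega_j. \tag{10}
$$

*The weights.* Each gate has numbers $\pi_j>0$, independent of $x$ and with $\sum_j\pi_j\le1$, such that $\kappa_j=\omega_j^2/(\lambda^2\pi_j)$ satisfies

$$
\begin{aligned}
&\kappa_j=1/k&&\text{at critical pairs,}\\
&\textstyle\sum_j\kappa_j\le1-c\Delta^2&&\text{at noncritical pairs,}\\
&|\kappa_j-1/k|\le C\Delta^2&&\text{at noncritical pairs with }v\text{ pure.}
\end{aligned} \tag{11}
$$

In the layered class, a cell with a literal in its fixed part contains only one formula and has zero width. In every other cell the reference fields do not depend on $x$, and we take $\pi_j=\omega_j/\sum_i\omega_i$. In the class with $k=3$, we take $\pi_j=1/3$ at pure gates and $\pi_j=1/2$ at the others. In both cases (11) follows from Lemma 1, (4) and (9), because for large $\Lambda$ and small $a$ the errors in (9) consume at most half of the loss $c\Delta^2$. This is the only place where the restriction on the formulae is used.

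Let $P_v$ be the product of the $\pi_j$ along the path to $v$, and let $\nu_v(x)$ be $w(x)^2$ times the product of the $\kappa_j$. Then $w_v^2=\lambda^{2|v|}P_v\nu_v$. On each level, both $\sum_vP_v$ and $\sum_{v,x}\nu_v(x)$ are at most $1$. The Cauchy–Schwarz inequality, and telescoping the second line of (11), give respectively

$$
\sum_{|v|=\ell}\|w_v\|_2\le\lambda^\ell\quad(\ell\le T),\qquad\qquad\sum_{\substack{|v|<T\\(v,x)\ \text{noncritical}}}\nu_v(x)\Delta^2\le C. \tag{12}
$$

*Siblings nearly agree.* Fix a formula of the cell and put $V(t)=\sqrt{t^2+\mu^2}$. This function is convex and $1$-Lipschitz, and $V''\ge c/\mu$ on $[-\mu',\mu']$. At a pure gate, $|h_v-\bar h|\le a|h|+C|h|^3$ by (4). Jensen's inequality and (11) therefore give

$$
\sum_j\kappa_jV(h_{vj})-V(h_v)\ge\begin{cases}c\,e_v^2/\mu-C\mu^3&\text{at critical pairs,}\\-C\Delta^2&\text{at noncritical pairs.}\end{cases}
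$$

In the second line we used $|h|\le C\Delta$ and $a\le C\Delta$ for pure gates, and $V\le2$ for the others.

Multiply by $\nu_v(x)$ and sum over $x$ and $|v|<T$. The left side telescopes to at most $2$. By (12),

$$
\sum_{|v|<T}\sum_x\nu_ve_v^2\le C\mu(1+T\mu^3)\le C\mu .
$$

Set $\eta_v=\|w_ve_v\|_2/(\mu'\|w_v\|_2)\le1$. Another application of Cauchy–Schwarz gives

$$
\sum_{|v|<T}\|w_v\|_2\,\eta_v\le\frac{C\sqrt{T\mu}}{\mu}\le CT\sqrt\mu. \tag{13}
$$

*The remainders.* Subdivide the cell according to the integers $\lfloor\eta_v/\sqrt\mu\rfloor$, $|v|<T$. There are at most $C_\epsilon$ parts, so this costs at most $C_\epsilon$ in width. In each part the $\eta_v$ have common upper bounds $\bar\eta_v\in(0,1]$ with $\bar\eta_v\le\eta_v+\sqrt\mu$. By (12), these bounds also satisfy (13).

By symmetry, $\rho$ and $\nabla\rho$ vanish on the diagonal. Since $\rho$ is odd, $\|\nabla^2\rho(h)\|\le C|h|$. Hence $y\mapsto\rho(\mu'y)/(C\mu'^3)$ satisfies the hypotheses of Lemma 4. Apply that lemma with $\varphi=h/\mu'$ at critical pairs, $\varphi=0$ elsewhere, and $\Gamma=\Gamma_d/\mu'$. We obtain

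$$
\mathcal G(\rho_v;w_v)\le C\mu^2\,\Gamma_d\,\|w_v\|_2\,\bar\eta_v^{1/3}.
$$

By Hölder's inequality, (12) and (13), the sum of these terms over $|v|<T$ is at most

$$
C\mu^2\Gamma_d\,T^{2/3}(T\sqrt\mu)^{1/3}\le Ca^{1/12}\,\Gamma_d .
$$

Now iterate (10) down to depth $T$. The terms left on that level total at most $\lambda^T\Gamma_{d-T}$, by (12). Therefore

$$
\Gamma_d\le\lambda^T\Gamma_{d-T}+Ca^{1/12}\,\Gamma_d+C_\epsilon\sqrt{\ln n}.
$$

Since $\lambda^T\ge2$, this yields $\Gamma_d\le C_\epsilon\lambda^{(1+Ca^{1/12})d}\sqrt{\ln n}$. Part (c) follows from (7) with $q=2$. ∎

### C. Necessity of the restrictions

Theorem 1 does not extend to all noise levels. For small $\epsilon$, alternate levels of $k$-input OR gates with levels of majorities of copies. An error probability at most $2\epsilon$ becomes at most $\epsilon+C\epsilon^2\le2\epsilon$ after each pair of levels. Thus $D(\mathrm{OR}_n)\le2\log_kn+O(1)$, which is smaller than $\log_\lambda n$ by a constant factor because $\lambda^2<k$.

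Theorem 2(c) does not extend to all formulae for every $k$. For $k=11$, one gate can use three literals to select one of eight other inputs. A tree of these multiplexers of depth $\lceil n/3\rceil$, with the truth table at its data leaves, has magnetization exactly $\theta^{\lceil n/3\rceil}f(x)$. Amplifying it by (2), and using $1/\theta=B/\lambda$ with $B=693/256$, gives for every $f$

$$
D(f)\le\frac n3\log_\lambda B+O(1)\le0.479\,\frac{n}{\log_2\lambda}+O(1).
$$

Close to the threshold, access to noiseless inputs at all levels therefore saves a constant factor in depth over every layered formula for a typical function.

## VI. Discussion

The slope $\lambda$ of the mean-field equation of [10] was known to locate the noise threshold. We have shown that, for odd fan-in and in an interval below the threshold, it also determines the cost of computation. For majority, AND and OR, no choice of gates or topology improves on the random growth process by more than a constant factor in size or a constant number of layers. For typical functions the depth per input bit diverges with critical exponent $1$. For layered formulae it is asymptotic to $\ln2/[4B(\epsilon^*-\epsilon)]$, which is $\ln2/(1-6\epsilon)$ when $k=3$.

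Several questions are not settled here. The endpoint $\epsilon_1(k)$ comes from a compactness argument and is not explicit. Section V C shows that the optimal depth of OR follows a different law at low noise, and it would be interesting to locate the change. We have not proved that the correction $Ca^{1/12}$ in Theorem 2(c) can be removed at fixed $\epsilon$, nor determined the leading constant for typical functions when both the gates and the shape are unrestricted. Finally, the lower bounds use the independence of sibling subformulae, and so do not apply to circuits.

## Appendix A: The gain of a gate

We prove Lemma 1. Let $X_1,\dots,X_k$ be independent $\pm1$ variables with means $u_j\in(-1,1)$, and let $S=\sum_jX_j$. The main step is that every Boolean $\alpha$ satisfies

$$
\operatorname{Cov}(\alpha,S)+\frac{(\mathbb E\alpha)^2}{B}\le B, \tag{A1}
$$

with equality only for $u=0$ and $\alpha=\text{MAJ-}k$.

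**Equal means and threshold gates.** Suppose that all means equal $u=\tanh y$, and that $\alpha=1$ exactly when at least $r$ inputs equal $1$. Constant gates give $1/B<B$, so let $1\le r\le k$. Put $N=k+1$, $u_0=2r/N-1$, $A(y)=\mathbb E\alpha$ and $I=\operatorname{Cov}(\alpha,S)=A'(y)$. Differentiation gives

$$
I=N(1-u_0^2)\binom Nr\Big(\frac{1+u}2\Big)^r\Big(\frac{1-u}2\Big)^{N-r},\qquad(\ln I)'=N(u_0-u),\qquad(\ln I)''\ge-N .
$$

Write $j!=\sqrt{2\pi j}\,(j/e)^je^{\vartheta_j}$. The Stirling remainder is convex in $j$ and satisfies $\frac1{12j}-\frac1{360j^3}<\vartheta_j<\frac1{12j}$. With $G=\sqrt{2N/\pi}$,

$$
\begin{aligned}
B&=G\,e^{\vartheta_N-2\vartheta_{N/2}}\ge G\Big(1-\frac1{4N}\Big),\\
\max_yI&=G\sqrt{1-u_0^2}\;e^{\vartheta_N-\vartheta_r-\vartheta_{N-r}}\le B\sqrt{1-u_0^2}.
\end{aligned} \tag{A2}
$$

The function $I+A^2/B$ tends to $1/B$ as $y\to\pm\infty$. At its critical points, $(\ln I)'=-2A/B$.

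If $r=N/2$, this condition reads $A=BNu/2$. Since $|A|\le B|u|$ by (1), the only critical point is $u=0$, where the value is $B$.

If $r\ne N/2$, suppose that the value at some critical point is at least $B$. By symmetry we may assume $A\ge0$ there. Then

$$
1-A=\int_0^\infty I(y+t)\,dt\ge I\int_0^\infty\Big(1-\frac{2At}B\Big)e^{-Nt^2/2}dt\ge\frac IG-\frac{2A}N .
$$

Using $I\ge B-A^2/B$, (A2), $N\ge4$ and $1/(BG)<0.42$, we obtain

$$
\frac A2-0.42A^2\le\frac1{4N}.
$$

The concave left side exceeds $1/(4N)$ at both $A=1/N$ and $A=1$, so $A<1/N$. But $|u_0|\ge2/N$, and (A2) then gives $I+A^2/B\le B-2B/N^2+1/(BN^2)<B$, a contradiction.

**The general case.** We use Hoeffding's equalization argument [21]. For a convex function $\psi$ and fixed $u_i+u_j$, the expectation $\mathbb E\psi(S)$ is affine in $u_iu_j$ with slope

$$
\tfrac14\,\mathbb E\big[\psi(Z+2)+\psi(Z-2)-2\psi(Z)\big]\ge0,\qquad Z=S-X_i-X_j .
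$$

If $u_i>\bar u>u_j$, replacing the pair by $(\bar u,\,u_i+u_j-\bar u)$ strictly increases its product. After finitely many such steps all means equal $\bar u$. Call the resulting sum $S'$.

Put $t=2\,\mathbb E\alpha/B$, and let $\alpha'$ be the threshold gate $\operatorname{sgn}(S'-\mathbb ES'+t)$, with $\operatorname{sgn}0=1$. Then

$$
\begin{aligned}
\operatorname{Cov}(\alpha,S)+(\mathbb E\alpha)^2/B&=\mathbb E[\alpha\,(S-\mathbb ES+t)]-Bt^2/4\\
&\le\mathbb E|S-\mathbb ES+t|-Bt^2/4\\
&\le\mathbb E|S'-\mathbb ES'+t|-Bt^2/4\\
&\le\operatorname{Cov}(\alpha',S')+(\mathbb E\alpha')^2/B\ \le\ B .
\end{aligned}
$$

Equality in the last line forces $\bar u=0$ and $t=0$. For $\psi=|\cdot|$ the slope above is strictly positive, since $Z=1$ with positive probability. So equality also forces $u=0$, and then $\alpha=\operatorname{sgn}S$. This proves (A1).

**Proof of (5).** With $u_j=\tanh h_j$,

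$$
\partial_jH=\frac{\theta\operatorname{Cov}(\alpha,X_j)}{1-\theta^2(\mathbb E\alpha)^2}.
$$

Change the signs of the inputs so that all these covariances are nonnegative. At $\theta=1/B$, (A1) gives $\|\nabla H\|_1<1$, except for a pure gate at $h=0$.

Near that exceptional point, symmetry and (1) give

$$
\mathrm{MAJ}(u)=\frac Bk\Big[\sum_ju_j-\frac1{k-2}\sum_{i<j<l}u_iu_ju_l\Big]+O(|u|^5),
$$

and hence

$$
\|\nabla H\|_1=\lambda\Big[1-\Big(\frac k2-\lambda^2\Big)\bar h^2-\frac{|h|^2}{2k}\Big]+O(|h|^4).
$$

The entries of $\nabla H$ differ by $O(|h|^2)$, so $k^{1-1/q}\|\nabla H\|_q=\|\nabla H\|_1+O(|h|^4)$ uniformly for $1\le q\le2$. When $\lambda^2\le3/2$, this proves (5) for all these $q$ in a fixed neighbourhood of the exceptional point.

Outside that neighbourhood, and for the finitely many other gates, compactness gives $\|\nabla H\|_1\le1-c$ for small $a$. Choosing $q$ close enough to $1$ completes the proof of (5).

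**The case $k=3$.** By the same local estimate and compactness, it is enough to prove strict inequalities at $\theta=2/3$, for $y_j=u_j^2\in[0,4/9]$, away from the exceptional point. Write $A=\mathbb E\alpha$ and $v_j=\operatorname{Cov}(\alpha,X_j)=(1-y_j)\partial_j\alpha$. Then

$$
|\nabla H|^2\le\frac{\frac49\sum_jv_j^2}{1-\frac89A^2}.
$$

Bessel's inequality gives $\sum_jv_j^2\le1-A^2$, and hence $2|\nabla H|^2<1$.

For MAJ-3 we need $3\sum_jv_j^2+2A^2<9/4$. Here $\partial_j\alpha=(1-u_iu_l)/2$, where $\{i,j,l\}=\{1,2,3\}$. Put $E=\sum_{i<j}y_iy_j$. Parseval's identity reads

$$
1=A^2+\sum_j(1-y_j)(\partial_j\alpha)^2+\tfrac14(1-E+2y_1y_2y_3).
$$

It therefore suffices to show that

$$
\sum_j(1-y_j)(1-3y_j)(1-u_iu_l)^2+2E<3\qquad(u\ne0).
$$

The left side is at most $\sum_j(1-\frac94y_j)(1+y_i)(1+y_l)+2E$, which is multilinear in $y$. At the vertices of $[0,4/9]^3$ with $0,1,2,3$ nonzero coordinates, it takes the values $3$, $26/9$, $201/81$ and $96/81$. Hence it is below $3$ except at the origin. ∎

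## Appendix B: Finite perturbations

We prove Lemma 3. It suffices to find $\sigma$ satisfying (6) with $\|\sigma\|_p=1$ and $\min_j\sigma_j\ge c$. Indeed, $\sum_j\sigma_j-1=\sum_j(\sigma_j-\sigma_j^p)$ has nonnegative terms. The smallest coordinate lies in $[c,k^{-1/p}]$, so its term is at least some $\xi(k,\epsilon)>0$.

Let $r_0=r_0(k)$ be small. Suppose first that the gate is not pure or that $|h|\ge r_0$. The numbers $|\partial_jH(h)|+C\mu$ bound the partial derivatives between $h$ and $h+z$. By (5) they sum to at most $1-c$ near threshold. Since $\Psi$ is increasing and convex with $\Psi(0)=0$, they satisfy (6). Add a common constant to them until their $p$-norm is $1$. This constant is at least $c/k$, as required.

Now let the gate be pure and $|h|<r_0$. Put

$$
\pi_j=\frac{\partial_jH(h)}{\|\nabla H(h)\|_1},\qquad\lambda'=\frac1{\|\pi\|_p},\qquad\sigma=\lambda'\pi .
$$

The $\pi_j$ sum to $1$ and equal $1/k+O(|h|^2)$, and $k^{1-1/p}=\lambda$. Hence $\lambda-C|h|^4\le\lambda'\le\lambda$. For small $r_0$ we have $\pi_j\ge1/(2k)$ and $\lambda'\ge1/2$.

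Because $H$ is increasing and odd, and $\pi$ is unchanged under $h\to-h$, it is enough to treat $z\ge0$. Write

$$
t=\sum_j\pi_jz_j,\qquad\zeta=z-t\mathbf 1,\qquad U=\sum_j\pi_j\zeta_j^2 .
$$

Then $|z|\le Ct$ and $|\zeta|^2\le CU$. Integrating (5) in the direction $\mathbf 1$ gives

$$
H(h+t\mathbf 1)-H(h)\le t\big[\lambda-c_1(|h|^2+t^2)\big].
$$

Since $\nabla H(h)\cdot\zeta=0$, the Hessian bound in (4) gives

$$
|H(h+z)-H(h+t\mathbf 1)|\le C(|h|+t)\,t\,|\zeta|\le t\Big[\frac{c_1}2(|h|^2+t^2)+C_1U\Big].
$$

For small $r_0$, the nonnegative increment $t'=H(h+z)-H(h)$ therefore satisfies $t'\le t(\lambda'-c_1t^2/2+C_1U)$. Consequently

$$
\Psi(t')\le\lambda'\Psi(t)+\Big[K(\lambda'^3-\lambda')-\frac{c_1}2\Big]t^3+(C_1+CKt^2)\,tU .
$$

Take $K=2C_1$. Near threshold the bracket is negative and, as $t\le\mu$, the last term is at most $KtU$.

On the other hand, $z_j^3-t^3-3t^2\zeta_j=\zeta_j^2(z_j+2t)\ge2t\zeta_j^2$. Thus

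$$
\sum_j\sigma_j\Psi(z_j)\ge\lambda'\Psi(t)+2\lambda'KtU\ge\Psi(t'),
$$

which is (6). ∎

## Appendix C: Width of the remainder

We prove Lemma 4. A set $Y$ is *$t$-shattered* by a family of functions if there are levels $\ell(x)$ such that, for every $Y'\subseteq Y$, some member is at least $\ell+t$ on $Y'$ and at most $\ell$ on $Y\setminus Y'$. Let $\mathrm{vc}(t)$ be the largest size of such a set.

We use a theorem of Mendelson and Vershynin [19, Theorem 1 and the remark ending Section 2]: for a family bounded by $1$, any probability measure $P$ and any $0<t<1$, the covering number at radius $t$ in $L^4(P)$ is at most $(2/t)^{C\,\mathrm{vc}(ct)}$, with absolute constants $c,C$.

Suppose that $Y$ is $t$-shattered by the $j$th coordinates of our family. Choosing $Y'=\{x\in Y:g_x>0\}$ shows that

$$
\frac{t|Y|}{\sqrt{2\pi}}\le\mathcal G(\varphi_j;1_Y)\le\Gamma\sqrt{|Y|},
$$

so $\mathrm{vc}(t)\le2\pi\Gamma^2/t^2$.

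Normalize $\|w\|_2=1$, and let $P=w^2$ and $r_i=2^{-i}\sqrt\eta$ for $i\ge0$. Covering each coordinate separately gives an $r_i$-net in $L^4(P)$, consisting of $M_i$ members of the family, with

$$
\ln M_i\le C\,\Gamma^2r_i^{-2}\ln(2/r_i).
$$

Let $\varphi^i$ be a point of this net nearest to $\varphi$, and consider the tangent approximation

$$
R_i=\rho(\varphi^i)+\nabla\rho(\varphi^i)\cdot(\varphi-\varphi^i).
$$

The family is finite, so $R_i=\rho(\varphi)$ on the support of $w$ for large $i$. There $\rho(\varphi)=R_0+\sum_{i\ge0}(R_{i+1}-R_i)$, and we bound the width of each term.

For fixed $\varphi^0$, the term $R_0$ is a fixed function plus $\nabla\rho(\varphi^0)\cdot\varphi$. The coefficient has $L^2(P)$ norm at most $\eta$, so the hypothesis on $\Gamma$ bounds the width by $C\Gamma\eta$. Also $\|R_0\|_{L^2(P)}\le C\eta$. Taking the union over $\varphi^0$ gives

$$
\mathcal G(R_0;w)\le C\Gamma\eta+C\eta\sqrt{\ln M_0}\le C\Gamma\sqrt{\eta\ln(2/\eta)}.
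$$

For a fixed pair $(\varphi^i,\varphi^{i+1})$, the difference $R_{i+1}-R_i$ is affine in $\varphi$. Its coefficient $\nabla\rho(\varphi^{i+1})-\nabla\rho(\varphi^i)$ has $L^2(P)$ norm at most $2r_i$. Taylor's theorem gives $|\rho(\varphi)-R_i|\le|\varphi-\varphi^i|^2/2$, so $\|R_{i+1}-R_i\|_{L^2(P)}\le r_i^2$. Taking the union over pairs gives

$$
\mathcal G(R_{i+1}-R_i;w)\le C\Gamma r_i+r_i^2\sqrt{2\ln(M_iM_{i+1})}\le C\Gamma r_i\sqrt{\ln(2/r_i)}.
$$

The sum of all these bounds is at most $C\Gamma\sqrt{\eta\ln(2/\eta)}\le C\Gamma\eta^{1/3}$. ∎
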